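# Newton Bracketing for Convex Polynomials of Any Degree: An Operation Count Independent of the Coefficients

Claude

*Autonomous unpublished manuscript*

**Summary:** Let $f$ be a convex polynomial of degree at most $d$ on $\mathbb R^n$, available only through its values. We give a deterministic bracketing method that, from any point $x_0$, either finds that $f$ is unbounded below or encloses $f_{\min}$ in an interval of length at most $\varepsilon\,(f(x_0)-f_{\min})$. For $\varepsilon\le\frac14$ it uses $\mathrm{poly}(n,d)\log\log(1/\varepsilon)$ operations. An operation is an evaluation of $f$, or an exact real arithmetic operation, comparison, or root of index at most $d$. The count does not depend on the coefficients or on $x_0$. No initial lower bound is required, and the Hessian may be singular at the minimizer. The proof shows that the level sets of a strictly convex polynomial pass through at most $nd$ approximately self-similar regimes, and that deep inside a regime certain derivatives of $f$ are almost affine.

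**Key words:** Newton Bracketing method, directional Newton method, convex polynomials, singular minimizers, real number complexity.

**AMS 2020 Subject Classification:** 90C25, 90C23, 49M15, 65Y20, 52A41

## 1 Introduction

A **bracket** for a convex function $f:\mathbb R^n\to\mathbb R$ is an interval $[L,U]$ with $L\le f_{\min}\le U$, where $U=f(x)$ at a known point $x$. Its length is $\Delta:=U-L$.

The Newton Bracketing (NB) method of Levin and Ben-Israel [13] picks a target $M$ in the bracket and makes one directional Newton step for the equation $f=M$. It lowers $U$ if the step decreases $f$, and otherwise raises $L$ to $M$. Raising $L$ is justified for $n=1$, and for quadratics with condition number at most $7+\sqrt{48}$, but not in general. In [5] the same authors bound the **bracket ratio** $\Delta_+/\Delta$ of a single iteration, using a Lipschitz constant of $\nabla f$.

Thus both validity and speed are tied to the conditioning of $f$. We show that for convex polynomials a different bracketing iteration removes this dependence.

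Throughout, $f$ is a convex polynomial with real coefficients and degree at most $d$, where $d\ge2$ is known. Convexity is assumed, not tested. An **operation** is an evaluation of $f$, one of $+,-,\times,\div$, a comparison, or a $k$th root with $k\le d$. All operations are exact. Logarithms are to base 2, and norms are Euclidean.

**Theorem 1.** *There are a deterministic method and a polynomial $\pi$ with the following properties, for every such $f$ and every $x_0\in\mathbb R^n$. Within $\pi(n,d)$ operations the method decides whether $f$ is bounded below. If it is, the method generates nested brackets, and for every integer $j\ge1$ it reaches*

$$U-L\le 2^{-2^j}\,\bigl(f(x_0)-f_{\min}\bigr) \tag{1}$$

*within $j\,\pi(n,d)$ operations.*

For comparison, general convex functions require order $\log(1/\varepsilon)$ evaluations even for $n=1$ [14], and recovering $f$ by interpolation takes $\binom{n+d}{d}$ values.

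**Example 1.** For $f(x)=x^4$, Newton's method for $f'=0$ converges only linearly, while one Newton step for $f'''=0$ is exact. The function $x^4+b^2(x-b)^2$ resembles $x^4$ at heights far above $b^4$ over its minimum, and a parabola at heights far below $b^4$. The useful derivative therefore depends on the height. For $n>1$ it also depends on the direction, and the right directions are unknown.

**Example 2.** Doubly exponential convergence is the best possible in this model. Let

$$f(x)=\tfrac16x^6+10x^2+16x,\qquad d=6,$$

and let $x$ be computed from the constants $0,1$ in $T\ge1$ operations. The quintic $f'=x^5+20x+16$ has Galois group $A_5$, so the minimizer $x_{\min}$ is not expressible by radicals, and $x\ne x_{\min}$.

By the height inequalities for sums, products and roots, the algebraic number $x-x_{\min}$ has degree and logarithmic height $2^{O(T)}$. Liouville's inequality [7, Section 1.5] and $f''\ge20$ then give $f(x)-f_{\min}\ge2^{-2^{O(T)}}$. Arguments of this kind appear in Kung [12].

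**Remark 1.** The closest earlier results are the following.

(a) Slot, Steurer and Wiedmer [21] minimize a rational convex polynomial, also over a polyhedron, in time polynomial in the encoding length and $\log(1/\varepsilon)$. Nesterov [15] obtains global linear convergence for convex quartics.

(b) Renegar obtains doubly logarithmic dependence on the accuracy for zeros of univariate polynomials [17], and for general real algebraic problems at a cost exponential in $n$ [18]. These bounds involve the radius of a ball containing the solutions.

(c) Higher-order methods converge superlinearly near a minimizer under nondegeneracy [3] or uniform convexity [10]. Each of their steps minimizes an auxiliary polynomial.

Theorem 1 is global, is polynomial in both $n$ and $d$, and contains no quantity that depends on the data. It counts real operations. We make no claim about bit complexity, numerical stability or inequality constraints, and the exponents in $\pi$ are large.

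Section 2 collects facts about polynomials on a line, and Section 3 derives valid brackets from them. The regimes are described in Section 4. They yield the initial bracket in Section 5 and the bracket reduction in Section 6. Section 7 gives an application.

## 2 Convex polynomials on a line

Write

$$f(x+\sigma h)=\sum_{k=0}^d a_k(x,h)\,\sigma^k,\qquad r_x(h):=f(x+h)-f(x)-\nabla f(x)^Th .$$

The coefficients $a_k(x,h)$ are found by interpolation from $d+1$ values, so a gradient costs $O(nd)$ values. For a **level** $t>0$ define

$$N_{x,t}(h):=\max_{2\le k\le d}\left(\frac{|a_k(x,h)|}{t}\right)^{1/k}. \tag{2}$$

Such gauges are familiar from the work of Bruna, Nagel and Wainger [8]. The function $N_{x,t}$ is absolutely homogeneous in $h$, and

$$\mu^{-1/2}N_{x,t}\le N_{x,\mu t}\le\mu^{-1/d}N_{x,t}\qquad(\mu\ge1). \tag{3}$$

We use Markov's inequality: on an interval of length $l$, a polynomial $\varphi$ of degree at most $d$ satisfies $\max|\varphi'|\le(2d^2/l)\max|\varphi|$.

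**Lemma 1.** *Let $N=N_{x,t}$.*

*(a) If $r_x(h)\le t$, or if $f$ varies by at most $t$ on the segment $[x,x+h]$, then $N(h)<2d^2$.*

*(b) If $N(h)\le\frac12$, then $r_x(\sigma h)\le\sigma^2t/2$ for $|\sigma|\le1$.*

*(c) $N(h_1+\dots+h_m)\le4d^2\sum_iN(h_i)$.*

*Proof.* (a) Either $r_x(\sigma h)$ or $f(x+\sigma h)-f(x)$ has absolute value at most $t$ on $[0,1]$. Applying Markov's inequality $k$ times gives $k!\,|a_k|\le(2d^2)^kt$ for $k\ge2$.

(b) Here $|a_k|\le2^{-k}t$ for $k\ge2$.

(c) Let $\rho_i>2N(h_i)$. By (b), $r_x(h_i/\rho_i)\le t$. Convexity gives $r_x(\sum h_i/\sum\rho_i)\le t$, and (a) applies. ■

## 3 Valid brackets in $n$ variables

Call an $n\times n$ matrix $B$ a **$c$-frame** for $(x,t)$ if

$$c^{-1}\|z\|\le N_{x,t}(Bz)\le c\,\|z\|\qquad\text{for all }z. \tag{4}$$

Put $\Gamma:=(3d)^{2n}$. The following construction uses conjugate directions. Its independence of the conditioning recalls the barycentric spanners of Awerbuch and Kleinberg [4].

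**Lemma 2.** *Given $x$ and $t$, one can compute in $\mathrm{poly}(n,d)$ operations a basis of $\mathbb R^n$ consisting of*

- *vectors $u$ with $N_{x,t}(u)=0$, and*
- *the columns of a matrix $B$ that satisfies (4) with $c=\Gamma$.*

*Proof.* Write $N=N_{x,t}$, and start with the unit vectors $u_1,\dots,u_n$. For $i=1,\dots,n$, set $u_i$ aside if $N(u_i)=0$. Otherwise put

$$b_i:=\frac{u_i}{2N(u_i)},\qquad y_i:=\nabla r_x(4d^2b_i).$$

By Lemma 1(a), $r_x(4d^2b_i)>t$. Convexity gives $y_i^Tv<4d^2\,y_i^Tb_i$ whenever $r_x(v)\le t$. Taking $v=0$ shows $y_i^Tb_i>0$, and we scale $y_i$ so that $y_i^Tb_i=1$. By Lemma 1(b),

$$|y_i^Tv|\le4d^2\quad\text{if } N(v)\le\tfrac12. \tag{5}$$

Now replace $u_j$ by $u_j-(y_i^Tu_j)\,b_i$ for all $j>i$.

Let $B$ have the columns $b_i$. By construction $y_j^Tb_i=0$ for $j<i$. If $N(Bz)\le\frac12$, then (5), applied to $Bz$ and to the $b_i$, gives

$$|z_j|\le4d^2\Bigl(1+\sum_{i<j}|z_i|\Bigr).$$

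Hence $\sum|z_i|\le(1+4d^2)^n\le\Gamma/2$, which proves the left inequality in (4). The right inequality follows from Lemma 1(c). ■

Apply Lemma 2 once at $x_0$. If $N_{x_0,t}(u)=0$, then $f$ is affine on one line with direction $u$. By convexity it is affine, with the same slope, on all parallel lines [19, Section 8]. If one of these slopes is nonzero, $f$ is unbounded below.

Otherwise we may restrict $f$ to $x_0+\operatorname{range}B$, and we are done if this set is a point. The restriction is affine on no line, so it tends to $+\infty$ along every ray. Its level sets are therefore bounded.

**From now on $f$ is affine on no line.** It has a unique minimizer $x_{\min}$, and Lemma 2 always returns a $\Gamma$-frame. The **gap** at $x$ is

$$\delta(x):=f(x)-f_{\min}.$$

**Lemma 3.** *If $\delta(x)\le t$ and $\delta(x')\le t$, then $N_{x',t}\le\Gamma^2N_{x,t}$.*

*Proof.* Let $N_{x,t}(h)=\frac12$. Since $f(x-h)\ge f_{\min}$, Lemma 1(b) gives $\nabla f(x)^Th\le3t/2$, and therefore $\delta(x+h)\le3t$. So $f$ varies by at most $3t$ on the segments from $x'$ to $x$ and from $x'$ to $x+h$.

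By Lemma 1(a) and (3), $N_{x',t}$ is at most $4d^2$ at both $x-x'$ and $x+h-x'$. Lemma 1(c) gives $N_{x',t}(h)\le32d^4\le\Gamma^2/2$. ■

Let $B$ be the frame computed for $(x,t)$, and define

$$\psi(x,t):=\max\{\nabla f(x)^Th:\ N_{x,t}(h)\le1\},\qquad G(x,t):=\|B^T\nabla f(x)\|,$$

$$\beta(x,t):=t+d^4\Gamma^2\,G(x,t)^2/t. \tag{6}$$

By (4), $G$ and $\psi$ agree within a factor $\Gamma$. The next lemma shows that $[f(x)-\beta,\,f(x)]$ is always a bracket.

**Lemma 4.** *For all $x$ and $t>0$,*

$$\min\{\psi^2/(8t),\ t/2\}\le\delta(x)\le\beta(x,t). \tag{7}$$

*If $\delta(x)\le t/2$, then $\beta(x,t)\le t+\Gamma^6\delta(x)$.*

*Proof.* For any $h$ let $T:=\max\{t,r_x(h)\}$. Lemma 1(a) at level $T$, together with (3), gives $N_{x,t}(h)\le2d^2\sqrt{T/t}$. Thus

$$f(x+h)-f(x)\ge-2d^2\psi\sqrt{T/t}+T-t\ge-t-d^4\psi^2/t\ge-\beta .$$

Next take $h$ with $N_{x,t}(h)\le\frac12$ and $\nabla f(x)^Th=-\psi/2$. By Lemma 1(b),

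$$\delta(x)\ge\sigma\psi/2-\sigma^2t/2\qquad(0\le\sigma\le1).$$

This gives $\delta(x)\ge\psi^2/(8t)$ if $\psi\le2t$, and $\delta(x)>t/2$ otherwise. The last claim follows, since $8d^4\Gamma^4\le\Gamma^6$. ■

The ellipsoid method can now be started without any knowledge of a radius.

**Lemma 5.** *Given $x$, $t>0$ with $\delta(x)\le t$, and $0<\omega<1$, one can compute $x_+$ with $\delta(x_+)\le\omega t$ in $\mathrm{poly}(n,d)\log(2/\omega)$ operations.*

*Proof.* Let $K:=\{y:\delta(y)\le t\}$, and use the coordinates of the frame for $(x,t)$. By Lemma 1(a), $K$ lies in the ball of radius $\Gamma^2$ about $x$. By Lemmas 1(b) and 3, it contains the ball of radius $\Gamma^{-4}$ about $x_{\min}$.

Run the central-cut ellipsoid method [11] from the first ball, using bisection if $n=1$, and stop if a gradient vanishes. Each cut multiplies the volume by at most $e^{-1/(2n+2)}$. After more than $2n(n+1)\ln(\Gamma^6/\omega)$ cuts, some point of $x_{\min}+\omega(K-x_{\min})$ has been cut off. That point has gap at most $\omega t$, and so does the center that cut it off. Return the best center. ■

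We shall also need one basis that serves two levels.

**Lemma 6.** *Given $x,t_0,t_1$, one can compute in $\mathrm{poly}(n,d)$ operations a matrix $V$ and a diagonal matrix $D$, with entries $D_1\ge\dots\ge D_n>0$, such that $V$ is a $\Gamma^2$-frame for $(x,t_0)$ and $VD$ is a $\Gamma^2$-frame for $(x,t_1)$.*

*Proof.* Let $B_0,B_1$ be the frames of Lemma 2. Gaussian elimination with complete pivoting gives

$$B_0^{-1}B_1=\Pi_1T_1DT_2\Pi_2,$$

where the $\Pi_i$ are permutation matrices and the $T_i$ are unit triangular with entries in $[-1,1]$. The $T_i$ and their inverses have norms at most $n2^n\le\Gamma$. Take $V:=B_0\Pi_1T_1$, so that $VD=B_1\Pi_2^{-1}T_2^{-1}$. Changing the signs in $D$ and reordering the columns preserves (4). ■

## 4 Self-similarity of the level sets

Fix $x$, and write $N_s:=N_{x,2^s}$. For $h\ne0$, the **order** $o_s(h)$ is the smallest $k$ attaining the maximum in (2). Since

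$$\log N_s(h)=\max_{2\le k\le d}\frac{\log|a_k(x,h)|-s}{k},$$

the order is nondecreasing in $s$. Except at finitely many $s$, the function $\log N_s(h)$ decreases at the rate $1/o_s(h)$.

Let $m_k(s)$ be the largest dimension of a subspace whose nonzero vectors all have $o_s\le k$. Then $m_1=0$, $m_d=n$, and each $m_k$ is nonincreasing in $s$. A **regime** of $x$ is a maximal interval of values of $s$ on which all the $m_k$ are constant. Put

$$R:=\Gamma^{3d^4}.$$

**Theorem 2.** *Every point $x$ has at most $nd$ regimes. If $a\le b$ lie in one regime, there are a matrix $E$ and integers $2\le k_1\le\dots\le k_n\le d$ such that, with*

$$W_s:=\operatorname{diag}\bigl(2^{s/k_1},\dots,2^{s/k_n}\bigr),$$

*the matrix $EW_s$ is an $R$-frame for $(x,2^s)$ for every $s\in[a,b]$.*

*Proof.* The integer $m_2+\dots+m_{d-1}$ lies between $0$ and $n(d-2)$, and it drops from each regime to the next. This proves the first claim.

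For the second claim, we must keep

$$Q_s(z):=N_s(Ez)\,/\,\|W_s^{-1}z\|$$

within a factor $R$ of 1 for all $z\ne0$. Put $l:=2d^4\log\Gamma$. By (3), changing $s$ by at most $2l$ changes $Q_s(z)$ by a factor of at most $2^l=\Gamma^{2d^4}$. So if $b-a<2l$, we may take all $k_i=2$ and let $EW_a$ be a $\Gamma$-frame. Assume now that $b-a\ge2l$, and put $I:=[a+l,b]$.

*Subspaces of constant order.* Let $2\le k\le d-1$. By the definition of $m_k(b)$, there is a subspace $F_k$ of dimension $m_k$ on which $o_s\le k$ for all $s\le b$.

Take $V,D$ from Lemma 6 for the levels $2^a$ and $2^{a+l}$. Let $\theta$ be the midpoint of $1/(k+1)$ and $1/k$. Call column $i$ of $V$ fast if $D_i\ge2^{\theta l}$, and slow otherwise. For nonzero $h$ in the span of the fast columns, the mean rate of decrease of $\log N_s(h)$ on $[a,a+l]$ is at least

$$\theta-\frac{4\log\Gamma}{l}=\theta-\frac2{d^4}>\frac1{k+1}.$$

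Hence $o_a(h)\le k$, so there are at most $m_k$ fast columns.

On the span $S_k$ of the slow columns, the mean rate is at most $\theta+2/d^4<1/k$. Hence $o_s\ge k+1$ on $S_k$ for $s\in I$, and $\dim S_k\ge n-m_k$.

Put $F_d=S_1=\mathbb R^n$, and $X_k:=F_k\cap S_{k-1}$ for $2\le k\le d$. Then $\dim X_k\ge m_k-m_{k-1}$, so these dimensions add up to at least $n$. Every nonzero vector of $X_k$ has order $k$ throughout $I$.

Lemma 2, applied to the restriction of $f$ to $x+X_k$, therefore gives a matrix $E_k$ whose columns are a basis of $X_k$, with

$$\Gamma^{-1}\,2^{-s/k}\|\zeta\|\le N_s(E_k\zeta)\le\Gamma\,2^{-s/k}\|\zeta\|\qquad(s\in I). \tag{8}$$

Let $E:=(E_2,\dots,E_d)$, and give the columns of $E_k$ the integer $k$.

*The subspaces do not cancel.* Fix $z\ne0$ and write $Ez=\sum h_k$, where $h_k\in X_k$ is the contribution of the block $E_k$. For two nonzero terms, $\log(N_s(h_k)/N_s(h_{k'}))$ is affine on $I$, with slope of absolute value at least $1/d^2$. So the two gauges are within a factor $8d^3$ of each other only on an interval of length at most $2d^2\log(8d^3)\le4d^2\log\Gamma$.

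There are fewer than $d^2/2$ pairs, so these intervals have total length less than $l$. Thus every $s\in[a,b]$ is within $2l$ of some $s'\in I$ at which the largest $N_{s'}(h_k)$ is at least $8d^3$ times each of the others. Lemma 1(c), applied both to the sum and to its largest term, gives

$$\frac1{8d^2}\max_kN_{s'}(h_k)\le N_{s'}(Ez)\le4d^3\max_kN_{s'}(h_k).$$

By (8), $Q_{s'}(z)$ is within a factor $\Gamma^3$ of 1. Hence $Q_s(z)$ is within a factor $\Gamma^{2d^4+3}\le R$ of 1. In particular $E$ is injective, so it has exactly $n$ columns. ■

**Remark 2.** For a fixed convex function of finite type, the limit $t\to0$ is described by the normal form of Schulz [20]. Theorem 2 covers all levels, with constants independent of $f$. The intersection of fast and slow subspaces is modeled on dominated splittings; see [6]. Self-similarity was invoked in [5, Remark 4.4] to explain the periodic bracket ratios observed for a parabola.

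## 5 The initial bracket

The NB method takes an initial lower bound as input. Here we compute one whose distance from $f(x_0)$ is comparable with the gap. We may assume $\nabla f(x_0)\ne0$, and we omit the argument $x_0$ from $\psi$, $G$ and $\beta$.

By (6) and (7), it suffices to find a level $t$ with $G(t)$ comparable to $t$. A search by bisection would have a cost depending on the coefficients. We use Newton steps in $\log t$ instead, trying every possible slope.

Start with $t=1$, and repeat the following step $nd^2$ times. Form the candidates

$$t\,\bigl(G(t)/t\bigr)^{k/(k-1)},\qquad k=2,\dots,d, \tag{9}$$

and replace $t$ by a candidate $t'$ that minimizes $\max\{G(t')/t',\,t'/G(t')\}$. Let $\Delta_0$ be the least value of $\beta(t)$ over the levels visited.

**Theorem 3.** *For an absolute constant $C$,*

$$\delta(x_0)\le\Delta_0\le R^{Cd}\,\delta(x_0).$$

*Proof.* The left inequality is in (7). For the right one, put $c:=\log R$ and

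$$\chi(s):=s-\log\psi(2^s),\qquad \Phi_k(s):=s-\frac{\chi(s)}{1-1/k}.$$

By (3), the difference quotients of $\chi$ lie in $[\frac12,1-\frac1d]$. So does $1-1/k$. Therefore

$$|\chi(\Phi_k(s))|\le(1-1/d)\,|\chi(s)|\qquad\text{for all }s\text{ and }2\le k\le d. \tag{10}$$

Let $s_0,\dots,s_{nd^2}$ be the logarithms of the levels visited. Since $G$ and $\psi$ agree within a factor $\Gamma$, the logarithm of the $k$th candidate in (9) is $\Phi_k(s_i)+O(c)$. The choice among the candidates then gives

$$|\chi(s_{i+1})|\le|\chi(\Phi_k(s_i))|+O(c)\qquad\text{for every }k. \tag{11}$$

Suppose that $|\chi(s_i)|>C'dc$ for all $i$, where $C'$ is a large absolute constant. By (10) and (11), the sequence $|\chi(s_i)|$ is decreasing.

In each regime of $x_0$ that is visited, apply Theorem 2 to the smallest interval containing all the $s_i$ in that regime. On this interval,

$$\log\psi(2^s)=\max_{1\le\nu\le n}\Bigl(\log\bigl|(E^T\nabla f(x_0))_\nu\bigr|+\frac s{k_\nu}\Bigr)+O(c).$$

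Label each $s_i$ by its regime and by a value $k_\nu$ at which this maximum is attained. There are fewer than $nd^2$ labels. So two iterates $s_i,s_j$ with $i<j$ share a regime and a value $k$, and then $\Phi_k(s_i)=\Phi_k(s_j)+O(c)$. By (11) and (10),

$$|\chi(s_j)|\le|\chi(s_{i+1})|\le(1-1/d)\,|\chi(s_j)|+O(c),$$

a contradiction if $C'$ is large enough.

Hence $\psi(t)$ is within a factor $R^{C'd}$ of $t$ at some visited level. At this level, (6) and (7) give $\beta(t)\le R^{O(d)}t$ and $\delta(x_0)\ge R^{-O(d)}t$. ■

**Remark 3.** Newton iterations on piecewise linear functions, with counts independent of the data, are a standard tool in fractional combinatorial optimization; see Radzik [16].

## 6 Bracket reduction

Let $\delta(x)\le t$, and let $\omega\in(0,1)$ be a desired bracket ratio. Put $\mu:=\omega^{-d^2}$. A **Newton sweep** from $x$ consists of the following steps.

> **1** Compute $V,D$ of Lemma 6 for $x$ and the levels $t$ and $\mu t$. Let $h_1,\dots,h_n$ be the columns of $V$. Let $k_i$ be the $k\in\{2,\dots,d\}$ for which $\mu^{1/k}$ is closest to $D_i$ in ratio.
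>
> **2** For $i=1,\dots,n$, put
> $$q_i(y):=a_{k_i-1}(y,h_i),\qquad\lambda_i:=\nabla q_i(x).$$
> Abandon the sweep if $\lambda_i^Th_i=0$. Otherwise replace $h_j$ by $h_j-\dfrac{\lambda_i^Th_j}{\lambda_i^Th_i}\,h_i$ for all $j>i$.
>
> **3** Let $x_+$ solve
> $$q_i(x)+\lambda_i^T(x_+-x)=0,\qquad i=1,\dots,n. \tag{12}$$

The vector $\lambda_i$ is the coefficient of $\sigma^{k_i-1}$ in $\nabla f(x+\sigma h_i)$. A sweep therefore takes $O(n^2d^2)$ evaluations and $\mathrm{poly}(n,d)$ operations in all.

Since $\lambda_j^Th_i=0$ for $j<i$, the system (12) is solved by $n$ directional Newton steps, along $h_1,\dots,h_n$ in turn. For $d=2$ the sweep is a conjugate direction method, and $x_+=x_{\min}$.

Fix a sufficiently large absolute integer $C_0$, and put

$$\omega_0:=R^{-C_0nd^2}.$$

Note that $\log(1/\omega_0)$ is bounded by a polynomial in $n$ and $d$.

**Theorem 4.** *Let $\delta(x)\le t$ and $\omega\le\omega_0$. Suppose that $\log(t/\mu)$ and $\log(\mu t)$ lie in the same regime of $x_{\min}$. Then the sweep is not abandoned, and*

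$$\delta(x_+)\le\omega^{3/2}\,t .$$

*Proof.* See Appendix A. ■

The regimes of $x_{\min}$ are unknown, so we test each sweep by Lemma 4. The desired ratio is squared after a success, and its square root is taken after a failure. This rule is borrowed from Abbott's quadratic interval refinement for real roots [1].

The method starts with $x=x_0$, $[L,U]=[f(x_0)-\Delta_0,\,f(x_0)]$ and $\omega=\omega_0$. To **update** with a point $x_+$ is to set

$$L_+:=\max\{L,\ f(x_+)-\omega\Delta\},\qquad U_+:=\min\{U,\ f(x_+)\}, \tag{13}$$

and to keep the better of $x$ and $x_+$. One iteration is as follows.

> **1** Put $\Delta:=U-L$. **Stop** if $\Delta$ is zero or is within the required tolerance.
>
> **2** Do a Newton sweep from $x$, with $t=\Delta$ and the current $\omega$.
>
> **3** **Case 1:** The sweep returns $x_+$, and $\beta(x_+,\omega\Delta/2)\le\omega\Delta$. Update with $x_+$, and set $\omega_+:=\omega^2$.
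>
> **4** **Case 2:** Otherwise. If $\omega<\omega_0$, keep the bracket and set $\omega_+:=\sqrt\omega$. If $\omega=\omega_0$, update with the point given by Lemma 5 for $t=\Delta$, and keep $\omega$.

**Theorem 5.** *All the brackets generated are valid and nested. Lemma 5 is called at most $5nd^3$ times in total. For every $j\ge0$, unless the method has stopped earlier, the bracket after $11nd^3(j+2)$ iterations satisfies*

$$\Delta\le\omega_0^{2^j}\,\Delta_0 .$$

*Proof.* Every update uses a point with $\delta(x_+)\le\omega\Delta$, by Lemma 4 or Lemma 5. So (13) gives a valid bracket inside the old one, with $\Delta_+/\Delta\le\omega$.

Say that an iteration has **index** $i$ if $\omega=\omega_i:=\omega_0^{2^i}$. If the regime hypothesis of Theorem 4 holds, then $\delta(x_+)\le\omega^{3/2}\Delta\le\omega\Delta/4$, and Lemma 4 gives

$$\beta(x_+,\omega\Delta/2)\le\omega\Delta/2+\Gamma^6\omega^{3/2}\Delta\le\omega\Delta .$$

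Thus Case 2 can occur at index $i$ only if $\log\Delta$ is within $d^2\log(1/\omega_i)$ of a boundary between two regimes of $x_{\min}$. There are fewer than $nd$ such boundaries.

From one occurrence of Case 2 at index $i$ to the next, $\log\Delta$ drops by at least $\frac12\log(1/\omega_i)$. For $i=0$ this is the effect of Lemma 5. For $i\ge1$, the method can return to index $i$ only through Case 1 at index $i-1$. Hence Case 2 occurs at most

$$nd\,(4d^2+1)\le5nd^3$$

times at each index. Taking $i=0$ bounds the number of calls to Lemma 5.

Let $J$ be the largest index among the first $T$ iterations. At most $5nd^3(J+1)$ of them are in Case 2. The number in Case 1 exceeds the number in Case 2 by at most $J+1$. So $T\le11nd^3(J+1)$.

For $T=11nd^3(j+2)$ this gives $J\ge j+1$. Case 1 has then occurred at index $j$, with bracket ratio at most $\omega_j$. ■

*Proof of Theorem 1.* Boundedness is decided by the reduction following Lemma 2. The initial bracket, all calls to Lemma 5 together, and the rest of each iteration each cost $\mathrm{poly}(n,d)$ operations.

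For large $C_0$, Theorem 3 gives $\Delta_0\le\delta(x_0)/\omega_0$. By Theorem 5, after $11nd^3(j+2)$ iterations with $j\ge1$,

$$\Delta\le\omega_0^{2^j-1}\,\delta(x_0)\le2^{-2^j}\delta(x_0).\qquad■$$

**Remark 4.** The number of evaluations is $O(n^3d^5\log\log(1/\varepsilon))$, plus a polynomial in $n$ and $d$ that is independent of $\varepsilon$. The constant $C_0$ affects the speed of the method but not the validity of its brackets.

**Remark 5.** The points also converge doubly exponentially. Let $t=\delta(x_0)$ and $\delta(x)\le\varepsilon t$ with $0<\varepsilon\le1$. Lemma 1(a) and (3) give $N_{x_{\min},t}(x-x_{\min})\le2d^2\varepsilon^{1/d}$. By Lemma 1(b),

$$\|x-x_{\min}\|\le4d^2\varepsilon^{1/d}\operatorname{diam}\{y:f(y)\le f(x_0)\}.$$

## 7 Application to regression and location with even powers

For an even integer $p\ge2$, real matrices $A_i$ and real vectors $b_i$, consider

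$$f(x)=\sum_{i=1}^m\|A_ix-b_i\|^p. \tag{14}$$

If each $A_i$ is a row, this is $\ell_p$ regression. If $A_i=I$, it is the location problem with $p$th powers of distances.

**Corollary 1.** *For $0<\varepsilon\le\frac14$, a point with $f(x)\le(1+\varepsilon)f_{\min}$ for (14) can be computed in $\mathrm{poly}(S,p)\log\log(1/\varepsilon)$ arithmetic operations, comparisons and roots of index at most $p$. Here $S$ is the number of entries in the data, and the bound does not depend on their values.*

*Proof.* Let $x_0$ minimize $\sum\|A_ix-b_i\|^2$. It is found by Gaussian elimination. Comparing the $\ell_2$ and $\ell_p$ norms on $\mathbb R^m$ gives $f(x_0)\le m^{p/2-1}f_{\min}$. Apply Theorem 1 with $d=p$ and the least $j\ge1$ such that $2^{-2^j}\le\varepsilon\,m^{1-p/2}$. ■

**Remark 6.** The high-accuracy regression methods of [9] and [2] allow non-integer $p$ and have much better dependence on the dimensions. Their bounds are logarithmic or polylogarithmic in $1/\varepsilon$.

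## Appendix A: Proof of Theorem 4

Put $P:=R^d$, so that $\omega\le P^{-C_0nd}$. We write $u\lesssim v$ if $u\le P^Cv$ for an absolute constant $C$. This notation absorbs factors such as $n^d$, $d!$ and $d^{2d}$. None of the constants below depends on $C_0$, which is chosen last.

**Part (a). Coordinates.** Let $\ell:=\log\mu$. Apply Theorem 2 at $x_{\min}$ to the interval $[\log t-\ell,\ \log t+\ell]$. In this appendix $k_1\le\dots\le k_n$ denote the integers of that theorem; Part (c) shows that the sweep finds the same integers. Put

$$p(z):=\delta\bigl(x_{\min}+EW_{\log t}\,z\bigr)/t .$$

Then $p$ is convex, $p\ge0$, $p(0)=0$ and $\nabla p(0)=0$. For $|s|\le\ell$, the matrix $W_s$ is an $R$-frame for $p$ at the point $0$ and the level $2^s$.

Steps 2 and 3 of the sweep are invariant under affine changes of variable and scaling of $f$, so we express all vectors in the coordinates $z$. The current point becomes $z_0$, and Lemma 1(a) gives $\|z_0\|\le2d^2R\le R^2$.

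Give a multi-index $\gamma$ the **weight** $w(\gamma):=\sum\gamma_i/k_i$. By Lemma 1(b), $0\le p\le2^s$ on the box $|z_i|\le2^{s/k_i}/(2R\sqrt n)$. Markov's inequality, applied in each variable, gives

$$|\partial^\gamma p(0)|\le(2d^2R\sqrt n)^{|\gamma|}\,2^{s(1-w(\gamma))}.$$

Taking $s=\pm\ell$, we obtain

$$|\partial^\gamma p(0)|\lesssim\omega^{\,d^2|w(\gamma)-1|}. \tag{A1}$$

In particular, by Taylor's formula, all derivatives of $p$ are $\lesssim1$ in absolute value on the ball $\|z\|\le R^2$.

**Part (b). The equations are almost affine.** Let $X_k$ now be the span of the coordinate vectors with $k_i=k$, and assume $X_k\ne\{0\}$. We prove the following statement, for a suitable absolute constant $C_1$.

*Let $h$ be a unit vector with $\operatorname{dist}(h,X_k)\le\theta$, where $\omega\le\theta\le P^{-C_1}$. Put $q:=\partial_h^{k-1}p$ and $\lambda:=\nabla q(z_0)$. Then*

$$\|\lambda\|\lesssim1,\qquad\lambda^Th\gtrsim1,\qquad\operatorname{dist}(\lambda,X_k)\lesssim\theta,\qquad|q(z_0)-\lambda^Tz_0|\lesssim\theta. \tag{A2}$$

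First let $h\in X_k$. The derivative $\partial_h^jp(0)$ involves only the weight $j/k$, so (A1) gives $|\partial_h^jp(0)|\lesssim\omega$ for $j\ne k$. The frame property at $s=0$ shows that $|\partial_h^jp(0)|/j!\ge1/P$ for some $j$, which must therefore be $k$. Since $p(h)\ge0$ and $p(-h)\ge0$, it follows that $k$ is even and

$$\nabla q(0)^Th=\partial_h^kp(0)\gtrsim1,\qquad|q(0)|\lesssim\omega. \tag{A3}$$

If $k_i\ne k$, the $i$th component of $\nabla q(0)$ involves only the weight $1-1/k+1/k_i$. This differs from 1 by at least $1/d^2$. Hence

$$\operatorname{dist}(\nabla q(0),X_k)\lesssim\omega. \tag{A4}$$

The second derivatives of $q$ are controlled by convexity. For a unit vector $v$ and $\|z\|\le R^2$, the polynomial

$$\varphi(\sigma):=\partial_v^2p(z+\sigma h)=\sum_j\varphi_j\sigma^j$$

is nonnegative on $\mathbb R$, and $|\varphi_j|\lesssim1$. For $j\ge k$, the Taylor expansion of $\partial_v^2\partial_h^jp$ about $0$ involves only weights at least $1+2/d$. So $|\varphi_j|\lesssim\omega^d$ for $j\ge k$, by (A1).

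Since $k-1$ is odd, we can choose $\sigma=\pm1/\omega$ to make the term $\varphi_{k-1}\sigma^{k-1}$ nonpositive. Then $\varphi(\sigma)\ge0$ gives

$$|\varphi_{k-1}|\,\omega^{-(k-1)}\le\sum_{j\ne k-1}|\varphi_j|\,\omega^{-j}\lesssim\omega^{-(k-2)}.$$

As $\partial_v^2q(z)=(k-1)!\,\varphi_{k-1}$, we conclude that

$$\|\nabla^2q(z)\|\lesssim\omega\qquad(\|z\|\le R^2). \tag{A5}$$

For $h\in X_k$, (A2) follows from (A3)–(A5) and Taylor's formula. A general $h$ is within $2\theta$ of a unit vector of $X_k$. Replacing it by that vector changes $q(z_0)$ and $\lambda$ by $\lesssim\theta$, which proves (A2) when $C_1$ is large enough.

**Part (c). The orders are identified correctly.** By Lemmas 6 and 3, $V$ and $VD$ are $\Gamma^4$-frames for $p$ at $0$, at the levels $1$ and $\mu$ respectively. The matrices $I$ and $W_\ell$ are $R$-frames at the same levels. Hence $V$, $Z:=W_\ell^{-1}VD$, and their inverses all have norms at most $R^2$.

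Comparing singular values in $D=V^{-1}W_\ell Z$ gives

$$R^{-4}\mu^{1/k_i}\le D_i\le R^4\mu^{1/k_i}.$$

Distinct numbers $\mu^{1/k}$ differ by a factor of at least $1/\omega>R^8$. So Step 1 of the sweep returns the integers $k_i$. Moreover, $V=W_\ell ZD^{-1}$ gives

$$|V_{ji}|\le R^6\omega\qquad\text{if }k_j>k_i. \tag{A6}$$

**Part (d). The directions are almost pure.** Scale each final direction $h_i$ to unit length, and take $q_i=\partial_{h_i}^{k_i-1}p$. These scalings affect neither the conjugation in Step 2 nor the solution of (12).

Put $\theta_a:=P^{C_2na}\omega$ for $1\le a\le d$, with an absolute constant $C_2$ to be chosen. Once $C_2$ is fixed, a large $C_0$ makes $\theta_d$ smaller than each of the thresholds $P^{-O(n)}$ needed below. We show by induction on $i$ that

$$\operatorname{dist}(h_i,X_{k_i})\le\theta_a\qquad\text{if }k_i\text{ is the }a\text{th smallest distinct order}. \tag{A7}$$

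By (A2), this also gives $\lambda_i^Th_i\ne0$, so the sweep is not abandoned at step $i$.

The vector $h_i$ is a combination of the first $i$ columns of $V$, with coefficients bounded by $R^2$. By (A6), its component in the coordinates of order greater than $k_i$ has norm $\lesssim\omega$. This proves (A7) when $a=1$.

Let $a>1$, and let $m$ be the number of indices $j$ with $k_j<k_i$. Let $\Lambda$ have the rows $\lambda_1^T,\dots,\lambda_m^T$, and let $H$ have the columns $h_1,\dots,h_m$. The matrix $\Lambda H$ is triangular. By induction and (A2), its entries are $\lesssim1$ in absolute value and its diagonal entries are $\gtrsim1$. Its inverse therefore has norm at most $P^{O(n)}$. Since $\|H\|\le\sqrt n$,

$$\|\Lambda^Tv\|\ge P^{-O(n)}\|v\|\qquad(v\in\mathbb R^m). \tag{A8}$$

Split $\Lambda=(\Lambda',\Lambda'')$ and $h_i=(h',h'')$ after the first $m$ coordinates. By (A2), $\|\Lambda''\|\lesssim\theta_{a-1}$. So (A8) shows that $\Lambda'$ is invertible, with $\|(\Lambda')^{-1}\|\le P^{O(n)}$. Step 2 of the sweep ensures $\Lambda h_i=0$, and hence

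$$\|h'\|=\|(\Lambda')^{-1}\Lambda''h''\|\le P^{O(n)}\theta_{a-1}.$$

The constant in this exponent does not depend on $C_2$. Taking $C_2$ large enough completes the induction.

**Part (e). The new point.** Now let $\Lambda$ have all $n$ rows $\lambda_i^T$. The argument for (A8) applies with $m=n$. The equations (12) read

$$\lambda_i^Tz_+=\lambda_i^Tz_0-q_i(z_0),\qquad i=1,\dots,n.$$

By (A2) and (A7), their right sides are $\lesssim\theta_d$ in absolute value. Thus $\|z_+\|\le P^{O(nd)}\omega\le1$. Since $p$ and $\nabla p$ vanish at $0$,

$$\frac{\delta(x_+)}{t}=p(z_+)\le P^{O(1)}\|z_+\|^2\le P^{O(nd)}\omega^2\le\omega^{3/2},$$

provided $C_0$ is large enough. ■
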